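# On the Number of Rounds in Distributed Exact Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dual method of Anh-Nguyen and Uribe, agents solve local best subset problems exactly and exchange the resulting $k$-sparse regressors. We ask how many rounds these short messages cost as the number of features $p$ grows, and we find the exact exponent for Gaussian data. If each agent has enough samples to recover the support alone, $p^{o(1)}$ rounds suffice. Just below that sample size the exponent jumps. With enough agents and constant steps, the method then takes $p^{\theta_*+o(1)}$ rounds for an explicit $\theta_*\in(0,1)$, and no step-size rule, acceleration or network topology lowers this exponent. With steps $1/t$ it takes $\exp(p^{\theta_*+o(1)})$ rounds. We also find the best exponent over all ridge parameters. Agents that merely sort correlations attain it too.

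## I. Introduction

Exact sparse regression can recover a support from fewer samples than its $L_1$ surrogates [2], [3]. This makes it attractive in networks, where each agent holds only part of the data. Suppose that agent $i\in[\![N]\!]$ holds $X^i\in\mathbb R^{n\times p}$ and $Y^i\in\mathbb R^n$, and that the agents wish to solve

$$\min_{\|w\|_0\le k}\ \frac12\sum_{i=1}^N\|Y^i-X^iw\|^2+\frac1\gamma\|w\|^2. \tag{1}$$

Anh-Nguyen and Uribe [1] dualize the consensus constraint and run gradient ascent on the multipliers. They list sparse communication among the benefits of this scheme. However, a feature receives a nonzero multiplier only after some agent has selected it. This raises the question we study: *how many false features must be selected and priced before the agents can agree on the true ones?*

Earlier guarantees concern other kinds of protocol. The methods in [5], [6], [7] need few rounds, but exchange $p$-dimensional gradients. The closest results are upper bounds for one-shot voting. Amiraz, Krauthgamer and Nadler [8] recover a sparse normal mean with entries of size $\sqrt{2r\log p}$ using about $p^{1-r}$ bits, and Fonseca and Nadler [9] adapt voting to the debiased Lasso. On one machine, Gamarnik and Zadik [4] and Reeves, Xu and Zadik [3] identify the sample size below which best subset selection fails. To our knowledge, the number of features that must be priced to repair this failure has not been determined, and no dimension-dependent round bound is known for the method of [1].

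We prove matching upper and lower bounds for both quantities. For the lower bound, we show that wrong supports with a better fit survive the removal of any small set of features. The tool is a truncated second moment, as in [3], [10]. For the upper bound, we construct sparse multipliers by soft-thresholding a modified version of the gradient correction in [6]. We pass from multipliers to rounds by the classical span argument [12] and the perceptron argument [11].

Section II gives the model and the main theorems. Section III proves the two bounds on multipliers. Section IV evaluates the exponents, and Section V states what remains open.

**Notation:** We write $[\![N]\!]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean. On $\mathbb R^n$ we put $\langle a,b\rangle_n=\langle a,b\rangle/n$, with norm $\|\cdot\|_n$. The $j$-th column of $X$ is $X_j$, and $v_U$ is $v$ with its entries outside $U$ set to zero. "Whp" means with probability tending to one as $p\to\infty$, and random $o(1)$ terms tend to zero in probability. The letter $K$ denotes constants independent of $p$.

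## II. Algorithms and Results

Fix a connected graph on $N\ge2$ agents, with Laplacian $L$, and fix $\sigma>0$. Let $Y^i=X^iw^*+\sigma\xi^i$, where all entries of the $X^i$ and $\xi^i$ are independent standard normal. The vector $w^*$ has entries $\pm k^{-1/2}$ on a set $S$ of size $k$ and vanishes elsewhere. The signal-to-noise ratio is $s=\sigma^{-2}$. We assume

$$\frac{k}{\log p}\to\infty,\qquad k=p^{o(1)},\qquad \frac{2k\log p}{n}\to R\in(0,\infty).$$

Put $R_0=\log(1+s)$ and $R_1=s/(1+s)<R_0$. The value $R=R_0$ is the single-machine threshold of [3], [4], and larger $R$ means fewer samples.

**Algorithm 1** ([1], started at $\psi^1=0$). For $t=1,2,\dots$:

1. Set $D^{i,t}=\sum_jL_{ij}\psi^{j,t}$.
2. Choose any $w^{i,t}\in\arg\min_{\|w\|_0\le k}\ \frac12\|Y^i-X^iw\|^2+\frac1{\gamma N}\|w\|^2+\langle D^{i,t},w\rangle$.
3. Set $\psi^{i,t+1}=\psi^{i,t}+\alpha_t\sum_jL_{ij}w^{j,t}$.

We take $(\alpha_t)$ to be a fixed, bounded, positive sequence with infinite sum.

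More generally, a *dual span method* performs Step 2 with any multipliers that vanish outside the supports of the regressors from earlier rounds. This class allows arbitrary adaptive steps, momentum, and directed or time-varying graphs.

It is convenient to rescale. Let $\eta=2/(2+\gamma Nn)$, $w=(1-\eta)u$ and $D=nd$. Step 2 then minimizes $f_i(u)+2\langle d^i,u\rangle$ over $k$-sparse $u$, where

$$f_i(u)=(1-\eta)\|X^iu\|_n^2+\eta\|u\|^2-2\langle Y^i,X^iu\rangle_n .$$

We call such a minimizer a *response* to $d^i$. For fixed $\gamma$ we have $\eta\to0$.

Let $\hat u$ minimize $\sum_if_i$ over vectors supported on $S$. Fix $\delta_p\to0$ with $\delta_p=p^{-o(1)}$, and define

$$T=\min\{t:\ \|u^{i,t}-\hat u\|\le\delta_p\|\hat u\|\text{ for all }i\}.$$

The following facts hold whp for every agent.

- **(F1)** $\|X^iv\|_n\le K\|v\|$ for all $2k$-sparse $v$.
- **(F2)** For each $\varepsilon>0$ there is a constant $x_0>0$ such that $\|X^iv\|_n^2\ge(1-\varepsilon)\|v\|^2$ whenever $v$ has at most $x_0k$ nonzero entries outside $S$.
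- **(F3)** The singular values of $[X^i_S\ \ \xi^i]/\sqrt n$ are $1+O(\sqrt{k/n})$.
- **(F4)** $\|\hat u-w^*\|=O(\sqrt{k/n})$ uniformly in $\eta$. For deterministic $\eta$, also $\|\hat u-w^*\|_\infty=o(k^{-1/2})$.

Indeed, the singular values of an $n\times m$ standard Gaussian matrix, $m\le n$, lie within $\sqrt m+h$ of $\sqrt n$ with probability at least $1-2e^{-h^2/2}$ [13]. Union bounds give (F1)–(F3), and (F3) gives the first part of (F4). The law of $\hat u$ is invariant under rotations of $\mathbb R^S$ that fix $w^*$. Hence $\|\hat u-w^*\|_\infty=O(\sqrt{\log k/n})$, which gives the second part. In particular, if $\delta_p=1/k$, every agent holds exactly the support $S$ at time $T$.

We now define the exponent. For $\nu>0$ write $\omega=1+\nu$, and let

$$G_\nu(q)=\frac{q(1+q)}{s(\omega+q)+\nu q^2/\omega},\qquad \Lambda(\nu)=\min_{0<q\le\omega s}\frac{\log(1+q)}{G_\nu(q)},\qquad \theta(\nu)=1-\frac{\Lambda(\nu)-R}{\nu R}.$$

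The ratio defining $\Lambda$ tends to $\omega s$ as $q\to0$, and equals $\log(1+\omega s)$ at $q=\omega s$. So the minimum exists, and

$$\Lambda(\nu)\le\log(1+\omega s)\le R_0+\nu R_1. \tag{2}$$

The next two lemmas supply the parameters for the upper and lower bounds, respectively.

**Lemma 1.** *The minimizer $q_\nu$ is unique, and $q_\nu$ and $\Lambda(\nu)$ are continuous in $\nu$. Put*

$$z=\frac{q_\nu}{\omega s},\quad \rho=(\rho_1,\rho_2)=\frac{\nu\,(z,\sigma)}{\omega+q_\nu},\quad A_2=\rho_1^2+\frac{\|\rho\|^2}{\nu},\quad A_1=A_2+(\sigma-\rho_2)^2 .$$

*Then*

$$\Lambda(\nu)\,(A_1q+A_2q^2)\le(1+\rho_1q)^2\log(1+q)\qquad(0\le q\le\omega s). \tag{3}$$

*In particular, $\Lambda(\nu)A_1\le1$.*

*Proof.* Take any minimizer $q_\nu$. For $q>0$, two applications of Cauchy–Schwarz give

$$\frac{A_1q+A_2q^2}{q(1+q)}=\frac{(\sigma-\rho_2)^2}{1+q}+\frac{\rho_2^2}{\nu}+\frac\omega\nu\rho_1^2\ \ge\ \frac{\sigma^2}{\omega+q}+\frac\omega\nu\rho_1^2\ \ge\ \frac{(1+\rho_1q)^2}{s(\omega+q)+\nu q^2/\omega},$$

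with equality at $q_\nu$. Therefore

$$H(q):=\log(1+q)-\Lambda\frac{A_1q+A_2q^2}{(1+\rho_1q)^2}\ \le\ H_0(q):=\log(1+q)-\Lambda G_\nu(q),$$

and both functions vanish at $q_\nu$. Since $H_0\ge0$ on $(0,\omega s]$, we get $H'(q_\nu)=H_0'(q_\nu)\le0$, with equality if $q_\nu<\omega s$.

For $q\ge0$, the sign of $H'$ is that of the cubic

$$(1+\rho_1q)^3-\Lambda(1+q)\big(A_1+(2A_2-A_1\rho_1)q\big).$$

As $0<\rho_1<1$, this cubic has a positive leading coefficient and is positive at $-1$, so it has a root below $-1$. Since $H(0)=H(q_\nu)=0$, it has a root $q'\in(0,q_\nu)$. Its third root satisfies $q''\ge q_\nu$, with equality if $q_\nu<\omega s$.

Thus $H$ increases up to $q'$, decreases up to $q''$, and then increases. It follows that $H_0\ge H>0$ on $(0,\omega s]\setminus\{q_\nu\}$. This proves (3) and uniqueness. Continuity follows from uniqueness and compactness. Letting $q\to0$ in (3) gives the last claim. ∎

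A *profile* is a tuple $(x,a,b,\tau,\pi,\kappa,\beta)$ with $x,\beta\in(0,1]$, $\tau,\pi>0$, $a,b,\kappa\ge0$ and $a^2x=b^2(1-x)$. If $x=1$ we also require $b=\kappa=0$. A profile will describe a regressor that replaces a fraction $x$ of $S$ by false features. With $r=\sqrt{(1-a)^2+\sigma^2}$, its *loss* and *cost* are

$$V=(r-\tau\pi)^2+(b-\tau\kappa)^2+\tau^2\beta,\qquad J=\frac{\pi^2+\kappa^2+\beta-1-\log\beta}{x}.$$

**Lemma 2.** *If $R>R_0$, there is $\nu_*>0$ such that $\theta_*:=\theta(\nu_*)$ lies in $(0,1)$ and has the following property. For every $\vartheta<\theta_*$, some profile satisfies $V<\sigma^2$, $J<R$ and $1-\pi^2/(xR)>\vartheta$.*

*Proof.* For each $\nu$, take $q=q_\nu$ and $z$ from Lemma 1, and set

$$x=G_\nu(q),\qquad a=1-z,\qquad b^2=\frac{\omega(1+q)z(1-z)}{\omega+q},\qquad\beta=\frac1{1+q},$$

$$\tau^2=q(1+q)\Big[\frac{\omega r^2}{(\omega+q)^2}+\frac{b^2}{(1+q)^2}\Big],\qquad \pi=\frac{qr}{\tau(\omega+q)},\qquad\kappa=\frac{qb}{\tau(1+q)}.$$

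Substitution gives $x=b^2/(a^2+b^2)$ if $z<1$, and $x=1$ if $z=1$. So this is a profile. It also gives $\omega\pi^2+\kappa^2=1-\beta$, and

$$V=\frac{\omega r^2}{\omega+q}+\frac{b^2}{1+q}=\frac{\omega(z+\sigma^2)}{\omega+q}=\sigma^2,\qquad J+\frac{\nu\pi^2}{x}=\frac{\log(1+q)}{x}=\Lambda(\nu).$$

The profile is continuous in $\nu$, and (2) shows that $J<R$ for small $\nu$. Moreover,

$$\omega s\,\frac{\log(1+q_\nu)}{q_\nu(1+q_\nu)}\le\Lambda(\nu)\le\log(1+\omega s).$$

Hence $q_\nu\to\infty$ as $\nu\to\infty$, and so $J\to\infty$.

Let $\nu_*$ be the smallest solution of $J=R$. There $\theta(\nu_*)=1-\pi^2/(xR)\in(0,1)$. Take $\nu$ slightly below $\nu_*$, so that $J<R$. Then increase $\pi$ slightly, which lowers $V$ because $\tau\pi<r$. ∎

Let $\theta_1=1-R_1/R$. When $R>R_0$, (2) gives $\theta_*>\theta_1>1-R_1/R_0>0$. The next two propositions are proved in Section III.

**Proposition 3.** *Let $R>R_0$. Assume either*

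- *(a) $\eta\to0$ and $\vartheta<\theta_*$, or*
- *(b) $\vartheta<\theta_1$.*

*There is $\delta>0$ such that the following holds whp. If $d\in\mathbb R^p$ has a response $u$ at some agent with $\|u-w^*\|\le\delta$, then more than $p^\vartheta$ entries of $d$ exceed $\delta/\sqrt k$ in absolute value. In case (b) this holds simultaneously for all $\eta\in[0,1]$.*

**Proposition 4.** *Let $\vartheta\in(0,1)$. Assume either*

- *(a) $\eta\to0$ and $\vartheta>\theta(\nu)$ for some $\nu\le N-1$, or*
- *(b) $\eta\to1$, $NR_1>R$ and $\vartheta>\theta_1$.*

*There is $c>0$ such that whp there exist $d_*^1,\dots,d_*^N$ with $\sum_id_*^i=0$, $\sum_i\|d_*^i\|^2\le p^\vartheta$, and*

$$f_i(u)-f_i(\hat u)+2\langle d_*^i,u-\hat u\rangle\ge2c\|u-\hat u\|^2\quad\text{for all }i\text{ and all }k\text{-sparse }u. \tag{4}$$

These propositions determine the number of rounds.

**Theorem 5.** *Fix $\gamma>0$.*

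1. *If $R<R_0$, Algorithm 1 satisfies $\sum_{t<T}\alpha_t\le p^{o(1)}$.*
2. *If $R>R_0$, then $\theta_*=\min_{\nu>0}\theta(\nu)$, and every dual span method has $T\ge p^{\theta_*-o(1)}$.*
3. *If $R>R_0$ and $N\ge1+\nu_*$, Algorithm 1 satisfies*
$$\sum_{t<T}\alpha_t=p^{\theta_*+o(1)}.$$

*In parts 1 and 3, $(1-\eta)\hat u$ is whp the unique solution of (1).*

*Proof.* In a dual span method, $d^{i,T}$ has at most $Nk(T-1)$ nonzero entries. By (F4), $u^{i,T}$ is within $o(1)$ of $w^*$. Proposition 3(a) then gives the bound in part 2. If $\theta(\nu)<\theta_*$ for some $\nu$, Propositions 3(a) and 4(a) would contradict each other on a network with $N\ge1+\nu$, since $\hat u$ is a response to $d_*^i$. Hence $\theta_*=\min_\nu\theta(\nu)$.

We next bound a multiplier by its response. If $u$ is a response to $d$, then $2d=-\nabla f_i(u)$ on the support of $u$. By (F1),

$$f_i(u)+2\langle d,u\rangle=-(1-\eta)\|X^iu\|_n^2-\eta\|u\|^2\ge-K\|u\|^2 .$$

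Comparing $u$ with all $k$-sparse vectors of norm $1+\|u\|$ gives

$$|\langle d,v\rangle|\le K(1+\|u\|)\|v\|\quad\text{for all }2k\text{-sparse }v. \tag{5}$$

Now let $d_*$ be as in Proposition 4. Summing (4) over $i$ proves the uniqueness claim. Put

$$v^t=(u^{i,t}-\hat u)_{i},\qquad \bar\psi^t=\psi^t/n,\qquad \bar\alpha_t=(1-\eta)\alpha_t/n .$$

Then $d^t=L\bar\psi^t$ and $\bar\psi^{t+1}=\bar\psi^t+\bar\alpha_tLv^t$. Since the graph is connected, $d_*=L\psi_*$ for some $\psi_*$ with $\|\psi_*\|^2\le Kp^\vartheta$. By (4) and the optimality of $u^{i,t}$,

$$\langle d^t-d_*,v^t\rangle\le-c\|v^t\|^2. \tag{6}$$

For large $p$ we have $\bar\alpha_t\|L\|^2\le c$ for all $t$. Expanding squares and using (6) gives

$$\|\bar\psi^{t+1}-\psi_*\|^2\le\|\bar\psi^t-\psi_*\|^2-c\bar\alpha_t\|v^t\|^2, \tag{7}$$

$$\|\bar\psi^{t+1}\|^2\le\|\bar\psi^t\|^2+\bar\alpha_t\big(2\langle d_*,v^t\rangle-c\|v^t\|^2\big)\le\|\bar\psi^t\|^2+K\bar\alpha_t. \tag{8}$$

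The last step applies (5) to $d_*$.

Summing (7) shows that $T$ is finite and $\sum_{t<T}\bar\alpha_t\le Kp^\vartheta/\delta_p^2$. Summing (8) gives $\|d^T\|^2\le K\sum_{t<T}\bar\alpha_t$. When $R>R_0$, Proposition 3(a) gives $\|d^T\|^2\ge p^{\theta_*-o(1)}$. Since $\bar\alpha_t/\alpha_t=p^{-o(1)}$, part 3 follows by taking $\nu=\nu_*$ and letting $\vartheta\downarrow\theta_*$.

Finally, $\Lambda(\nu)\to\min_{0<q\le s}s\log(1+q)/q=R_0$ as $\nu\to0$. If $R<R_0$, then $\theta(\nu)\to-\infty$, so Proposition 4(a) applies to every $\vartheta\in(0,1)$. This proves part 1. ∎

In part 3, constant steps give $T=p^{\theta_*+o(1)}$, which is optimal among dual span methods. The square-summable steps prescribed in [1] give $T\ge p^{2\theta_*-o(1)}$, by Cauchy–Schwarz. The choice $\alpha_t=1/t$ gives $T=\exp(p^{\theta_*+o(1)})$.

We next allow the ridge parameter to be tuned.

**Theorem 6.** *Let $R>R_0$. For any $\gamma$, even one chosen from the data, every dual span method has $T\ge p^{\theta_1-o(1)}$. If $NR_1>R$, then Algorithm 1 with $\gamma=n^{-2}$ and constant steps has $T=p^{\theta_1+o(1)}$.*

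*Proof.* Repeat the preceding proof with Propositions 3(b) and 4(b). For $\gamma=n^{-2}$ we have $\eta\to1$ and $1-\eta=p^{-o(1)}$. ∎

The upper bound also holds for the rescaled iteration with $\eta=1$ and $\bar\alpha_t=1/n$. There a response simply keeps the $k$ entries of $(X^i)^\top Y^i/n-d^i$ that are largest in absolute value. So for $R_0<R<NR_1$, solving local integer programs saves no power of $p$ over sorting.

**Remark 1.** Theorem 5(3) is unchanged if we stop when the consensus error of [1], the mean distance between neighboring regressors, falls below $\delta_p$. Indeed, $d_*$ and $d^t$ both sum to zero, so (5) and (6) give

$$c\|v^t\|^2\le\sum_i\langle d_*^i-d^{i,t},u^{i,t}-u^{1,t}\rangle\le K(1+\|v^t\|)\max_i\|u^{i,t}-u^{1,t}\|.$$

A consensus error below $\delta_p$ thus forces $\|v^t\|=O(\sqrt{\delta_p})$. Conversely, that error is at most $2\|v^t\|$.

**Remark 2.** We do not use the zero-gap assertion of [1, Lemma 1], which fails for some data. Take $N=p=2$ and $k=1$, with local objectives $w_1^2+4w_2^2-9(w_1+w_2)$ and its mirror image. The primal value is $-16.2$. Weights $1/3$ and $2/3$ on $(3,0)$ and $(0,3/2)$ give the first agent mean $(1,1)$ and mean cost $-9$. By symmetry, the dual value is at most $-18$.

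## III. Multipliers for the Local Problem

### A. Many multipliers are necessary

We fix one agent and drop its index. The main step is to realize a profile while avoiding any small set of features, including sets chosen after seeing the data.

**Lemma 7.** *Let a profile satisfy $J<R$, and let $\vartheta<\vartheta_0:=1-\pi^2/(xR)$. Whp, for every $A\subseteq[\![p]\!]\setminus S$ with $|A|\le p^\vartheta$, there is a $k$-sparse $v$ with*

$$v_A=0,\qquad\|v\|_\infty\le K/\sqrt k,\qquad\|Y-Xv\|_n^2\le V+o(1).$$

*If $x=1$, then also $\|v\|=\tau$ and $\langle Y,Xv\rangle_n=r\tau\pi+o(1)$.*

*Proof.* **Candidates.** By (F3), the polar factor $Q:\mathbb R^S\times\mathbb R\to\mathbb R^n$ of $[X_S\ \xi]$ is an isometry within $o(1)$ of $[X_S\ \xi]/\sqrt n$ in operator norm. Put $\ell=\lfloor xk\rfloor$, $\bar x=\ell/k$ and $e_0=Q((1-a)w^*,\sigma)/r$. Let

$$\mathcal P=\big\{j\notin S:\ 0\le\langle X_j,e_0\rangle-\pi\sqrt{n/\ell}\le1\big\}.$$

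We have $\vartheta_0>0$ because $J<R$. The size of $\mathcal P$ is binomial, and $M:=|\mathcal P|=p^{\vartheta_0+o(1)}$ whp.

Condition on $X_S$, $\xi$ and all $\langle X_j,e_0\rangle$. The projections $\tilde X_j$ of the columns $j\in\mathcal P$ onto $e_0^\perp$ are then independent standard Gaussian vectors. For $I\subseteq\mathcal P$, put $Z_I=|I|^{-1/2}\sum_{j\in I}\tilde X_j$.

For $\ell$-sets $B\subseteq S$ and $U\subseteq\mathcal P$, define

$$e_B=\frac{Q(w_B^*-\bar xw^*,0)}{\sqrt{\bar x(1-\bar x)}},\qquad\mu_B=\kappa\sqrt n\,e_B,\qquad v=\frac{a\,w^*_{S\setminus B}}{1-\bar x}+\frac{\tau}{\sqrt\ell}\mathbf 1_U .$$

Here $e_B$ is a unit vector orthogonal to $e_0$. If $x=1$, we read $e_B$ and the first term of $v$ as zero. Uniformly in $(U,B)$,

$$Y-Xv=\sqrt n\,(r-\tau\pi)e_0+\sqrt n\,(b-\tau\kappa)e_B-\tau(Z_U-\mu_B)+o(\sqrt n).$$

Call $(U,B)$ *typical* if $\|Z_U-\mu_B\|^2\le\beta n+n^{3/4}$ and $|\langle Z_U-\mu_B,e_B\rangle|\le n^{1/4}$. A typical pair with $U\cap A=\emptyset$ gives all the conclusions, so it suffices to find one.

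**Weights.** For $|I|=m\le\ell$, put $y=m/\ell$ and $\chi=y(1-\beta)$. Let $\Phi_{I,B}$ be the density of $\mathcal N(\sqrt y\mu_B,(1-\chi)\mathrm{Id})$ relative to the standard Gaussian on $e_0^\perp$, evaluated at $Z_I$.

Under the law tilted by $\Phi_{U,B}$, we have $Z_U\sim\mathcal N(\mu_B,\beta\,\mathrm{Id})$, and each $Z_I$ with $I\subseteq U$ has the normal law just described. Hence

$$\mathbb E[\Phi_{U,B}\mid\tilde X_j,\ j\in I]=\Phi_{I,B}.$$

For small $\lambda>0$, Gaussian integration gives

$$\begin{aligned}\log\mathbb E\,\Phi_{I,B}^{1+\lambda}&=\frac{\lambda(1+\lambda)y\kappa^2n}{2(1+\lambda\chi)}+\frac{n-1}{2}\big[-\lambda\log(1-\chi)-\log(1+\lambda\chi)\big]\\&\le\frac{\lambda yn}2\big(\kappa^2+\beta-1-\log\beta+O(\lambda)\big).\end{aligned}$$

The inequality holds because the square bracket is convex in $y$ and vanishes at $y=0$.

Now $yn/2=(1+o(1))\,m\log p/(xR)$, and $J<R$ says that $\kappa^2+\beta-1-\log\beta<xR\vartheta_0$. So there are constants $\lambda,\varepsilon>0$ with $\mathbb E\,\Phi_{I,B}^{1+\lambda}\le M^{\lambda(1-2\varepsilon)m}$ for all $m\le\ell$.

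Let $\tilde\Phi_{U,B}=\Phi_{U,B}$ if $(U,B)$ is typical and $\Phi_{I,B}\le M^{(1-\varepsilon)|I|}$ for all nonempty $I\subseteq U$. Otherwise let $\tilde\Phi_{U,B}=0$. Under the tilted law, typicality holds whp. By Markov's inequality, the second condition fails under that law with probability at most $\sum_{m\ge1}\ell^mM^{-\lambda\varepsilon m}=o(1)$. Thus $\mathbb E\tilde\Phi_{U,B}\to1$.

**Second moment.** Let $C_m$ be the average over $B,B'$ of $\mathbb E[\tilde\Phi_{U,B}\tilde\Phi_{U',B'}]$, where $I=U\cap U'$ has size $m\ge1$. Conditioning on the columns in $I$ and using the truncation gives $C_m\le M^{(1-\varepsilon)m}$.

For bounded $m$ we need a better estimate. Dropping the truncation and integrating gives

$$\mathbb E[\tilde\Phi_{U,B}\tilde\Phi_{U',B'}]\le\mathbb E[\Phi_{I,B}\Phi_{I,B'}]\le(1-\chi^2)^{-n/2}\exp\Big(\frac{y\kappa^2n\langle e_B,e_{B'}\rangle}{1-\chi^2}\Big).$$

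Here $n\chi^2=o(1)$ and $yn=O(\log p)$. If $x=1$, the exponential equals one. Otherwise,

$$\langle e_B,e_{B'}\rangle=\frac{|B\cap B'|-\ell^2/k}{k\bar x(1-\bar x)}.$$

Hoeffding's bound for sampling without replacement [14] states that $\mathbb E\,e^{h(|B\cap B'|-\ell^2/k)}\le e^{h^2\ell/8}$. With $h=O(\log p/k)$, it gives $C_m\le\exp(O(\log^2p/k)+o(1))=p^{o(1)}$.

Using this estimate for $m\le2/\varepsilon$, and the truncation bound for larger $m$, we obtain

$$\Sigma:=\sum_{m=1}^{\ell}(\ell^2/M)^{m-1}C_m\le p^{o(1)}.$$

Let $W$ be the average of $\tilde\Phi_{U,B}$ over all pairs $(U,B)$, and let $W_j$ be the average over pairs with $j\in U$. Two random $\ell$-subsets of $\mathcal P$ share $m$ points with probability at most $(\ell^2/M)^m$. Given that both contain $j$, the probability is at most $(\ell^2/M)^{m-1}$. Hence

$$\mathbb EW^2\le1+\ell^2\Sigma/M=1+o(1),\qquad\mathbb EW_j^2\le\Sigma .$$

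So whp $W\ge1/2$ and $\sum_jW_j^2\le Mp^{o(1)}$. On this event, for every admissible $A$, the pairs with $U\cap A\neq\emptyset$ contribute to $W$ at most

$$\frac\ell M\sum_{j\in A\cap\mathcal P}W_j\le p^{o(1)}\sqrt{|A|/M}=o(1).$$

Some pair that avoids $A$ therefore has positive weight, and that pair is typical. ∎

*Proof of Proposition 3.* We use the identity

$$f(v)=(1-\eta)\big(\|Y-Xv\|_n^2-\|Y\|_n^2\big)+\eta\big(\|v\|^2-2\langle Y,Xv\rangle_n\big),$$

in which $\|Y\|_n^2\to1+\sigma^2$.

In case (a), take the profile from Lemma 2. In case (b), start from $x=\tau=1$, $\beta=1/(1+s)$ and $\pi=\sqrt{R_1}=1/r$. This profile has $J=R_0<R$, $V=\sigma^2$ and $\tau^2-2r\tau\pi=-1$. Increase $\pi$ slightly, which lowers the last two quantities. In both cases there is a constant $c_0>0$ such that the vectors of Lemma 7 satisfy $f(v)\le-1-c_0$.

Let $u$ be a response to $d$ with $\|u-w^*\|\le\delta$. By (F3), $f(w^*)=-1+o(1)$ and $\|\nabla_Sf(w^*)\|=o(1)$. Recall that $2d=-\nabla f(u)$ on the support of $u$. For large $p$, (F1) then gives

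$$f(u)+2\langle d,u\rangle=-1+O(\delta),\qquad\|d_{S\cap\operatorname{supp}u}\|=O(\delta).$$

Suppose that $A=\{j\notin S:|d_j|>\delta/\sqrt k\}$ has at most $p^\vartheta$ elements. Take $v$ from Lemma 7, and form $v'$ by setting its entries in $S\setminus\operatorname{supp}u$ to zero. There are at most $\delta^2k$ such entries, so $\|v-v'\|=O(\delta)$. Also $|\langle d,v'\rangle|=O(\delta)$, since $v'_A=0$. Hence

$$f(v')+2\langle d,v'\rangle\le-1-c_0+O(\delta).$$

For small $\delta$, this contradicts the optimality of $u$. ∎

### B. Few multipliers are sufficient

*Proof of Proposition 4.* On $S$, set $d_*^i=-\frac12\nabla_Sf_i(\hat u)$. These vectors are bounded and sum to zero.

Condition on all $X_S^i$ and $\xi^i$, and put $e^i=Y^i-(1-\eta)X^i\hat u$. By (F3) and (F4), $\|e^i-\eta X^iw^*-\sigma\xi^i\|_n=o(1)$. With $v=u-\hat u$, the left side of (4) equals

$$\Gamma=(1-\eta)\|X^iv\|_n^2+\eta\|v\|^2-2\sum_{j\notin S}g_jv_j,\qquad g_j=\langle X_j^i,e^i\rangle_n-d^i_{*j}.$$

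Let $U=\operatorname{supp}u\setminus S$, $x=|U|/k$ and $\tau=\|v_U\|$. The vector $u$ vanishes on at least $|U|$ indices of $S$, so (F4) gives $\|v_S\|^2\ge(1-o(1))x$. Since $2\sqrt x\,\tau\le x+\tau^2$, it follows that

$$2\Big|\sum_{j\notin S}g_jv_j\Big|\le(1+o(1))\sqrt k\,\max_j|g_j|\ \|v\|^2. \tag{9}$$

**Case (b).** Choose $P<1$ with $1-PR_1/R<\vartheta$ and $PNR_1>R$. The variables $\zeta_j^i=\langle X_j^i,e^i\rangle_n$, $j\notin S$, are independent centered Gaussians with variance $(1+o(1))/(nR_1)$. Whp their averages $\bar\zeta_j$ over the agents all satisfy $|\bar\zeta_j|\le\sqrt{P/k}$.

Set $d^i_{*j}=\zeta_j^i-\bar\zeta_j$ if $\max_{i'}|\zeta_j^{i'}|>\sqrt{P/k}$, and $d^i_{*j}=0$ otherwise. These vectors sum to zero. Whp at most $p^\vartheta$ indices are of the first kind, and their entries are $O(k^{-1/2})$. This gives the norm bound. Since $|g_j|\le\sqrt{P/k}$, (9) gives $\Gamma\ge(\eta-\sqrt P-o(1))\|v\|^2$.

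**Case (a): construction.** By continuity we may assume $\nu<N-1$. Choose $P>0$ and $R'$ with

$$1-P/R<\vartheta,\qquad R+\nu P<R'<\Lambda(\nu).$$

Take $\rho$ from Lemma 1, and put

$$\phi^i=\rho_1X^iw^*+\rho_2\xi^i,\qquad\zeta_j^i=\langle X_j^i,\phi^i\rangle_n,\qquad h=\|\rho\|\sqrt{P/k}.$$

Write $\operatorname{st}(\zeta)=\operatorname{sign}(\zeta)(|\zeta|-h)_+$. For $j\notin S$, define

$$d_{*j}^i=\operatorname{st}(\zeta_j^i)-\frac1{N-1}\sum_{i'\ne i}\operatorname{st}(\zeta_j^{i'}).$$

These vectors sum to zero. Each $\zeta_j^i$ has variance $(\|\rho\|^2+o(1))/n$, so $\Pr(|\zeta_j^i|>h)\le p^{-P/R+o(1)}$. The norm bound follows as in case (b).

Fix $i$ and drop it from the notation. We have $g_j=\langle X_j,e-\phi\rangle_n+\Delta_j$, where

$$|\Delta_j|\le\frac1{N-1}\sum_{i'\ne i}\max(h,|\zeta_j^{i'}|).$$

By Jensen's inequality and $\nu<N-1$,

$$\Delta_j^2\le\frac{\|\rho\|^2}\nu\Big(\frac{\nu P}k+\frac{\Xi_j}n\Big). \tag{10}$$

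Here $\Xi_j$ is the sum of the squares of the standardized $\zeta_j^{i'}$, $i'\ne i$. The $\Xi_j$ are independent $\chi^2_{N-1}$ variables, and are independent of this agent's columns.

**Few false features.** We have $\|e-\phi\|_n^2=\rho_1^2+(\sigma-\rho_2)^2+o(1)$. Cauchy–Schwarz and (10) give

$$g_j^2\le(A_1+o(1))\Big(\frac{\nu P}{k}+\frac{\Xi_j'}{n}\Big),\qquad\Xi_j'\sim\chi_N^2 .$$

Whp $\max_j\Xi'_j\le(2+o(1))\log p$, so $k\max_jg_j^2\le A_1(R+\nu P)+o(1)$. The constant $A_1(R+\nu P)$ is less than one by Lemma 1. Thus (9) and (F2) prove (4) for $x\le x_0$, where $x_0>0$ is a constant.

**Many false features.** For $x\ge x_0$, put $q=e^{xR'}-1$. This is bounded away from zero, and is at most $\omega s$ by (2). Let $\Pi$ project onto the column span of $[X_S\ \xi]$. We claim that whp, uniformly in $U$ and $v$,

$$\|\Pi Xv_U\|_n^2-q\|\Pi^\perp Xv_U\|_n^2+\tau^2\Big(\frac1n\sum_{j\in U}\Xi_j+\log(1+q)\Big)\le\tau^2\big(xR+o(1)\big). \tag{11}$$

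Fix $U$ and a unit vector $v_U$, and call the left side $E$. Then $nE-n\log(1+q)$ is distributed as $\chi_m^2-q\chi^2_{n-k-1}$, with independent terms and $m=O(k)=o(n)$. For fixed $\varepsilon\in(0,1)$,

$$\mathbb E\,e^{(1-\varepsilon)nE/2}=\varepsilon^{-m/2}\,\frac{(1+q)^{(1-\varepsilon)n/2}}{(1+(1-\varepsilon)q)^{(n-k-1)/2}}\le e^{o(n)} .$$

For each size $xk$ there are at most $e^{n(xR+o(1))/2}$ sets $U$. Each unit sphere has an $\varepsilon$-net of size $(3/\varepsilon)^k=e^{o(n)}$. Markov's inequality, a union bound and (F1) give $E\le xR+O(\varepsilon)$ everywhere. This proves (11).

Next, (10) gives

$$2\Big|\sum_j\Delta_jv_j\Big|\le\frac{q\|\rho\|^2}\nu+\frac{\tau^2}q\Big(\nu xP+\frac1n\sum_{j\in U}\Xi_j\Big).$$

Put $Z=\Pi Xv_U$, and note that $e-\phi$ lies in the range of $\Pi$. Combining the last display with (11) divided by $q$, we get

$$\Gamma\ge\|Xv_S+Z\|_n^2+\frac{\|Z\|_n^2}q-2\langle e-\phi,Z\rangle_n-\frac{q\|\rho\|^2}\nu+\frac{x(R'-R-\nu P)}q\tau^2-o(1)\|v\|^2 .$$

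The minimum over $Z$ of the first three terms is $\|Xv_S\|_n^2-\frac q{1+q}\|Xv_S-e+\phi\|_n^2$. Evaluating it by (F3) and completing the square gives

$$\Gamma\ge\frac{\|v_S-q\rho_1w^*\|^2-(A_1q+A_2q^2)}{1+q}+\frac{x(R'-R-\nu P)}q\tau^2-o(1)(1+\|v\|^2).$$

On at least $xk$ indices of $S$ we have $v_j=-(1+o(1))w_j^*$. Hence

$$\|v_S-q\rho_1w^*\|^2\ge(1-o(1))\,x(1+\rho_1q)^2 .$$

By (3), $A_1q+A_2q^2\le(R'/\Lambda)\,x(1+\rho_1q)^2$. The first numerator is therefore at least

$$(1-R'/\Lambda-o(1))\,\|v_S-q\rho_1w^*\|^2 .$$

Since $x\ge x_0$ and $q$ is bounded, this is at least a positive constant times $1+\|v_S\|^2$. The coefficient of $\tau^2$ is also bounded away from zero. This proves (4). ∎

## IV. Numerical Values

The exponent has a closed form near the threshold. Suppose that $\omega s\le(1+s)\log(1+\omega s)$. At $q=\omega s$ we have $G_\nu=1$ and $G_\nu'=(1+s)/(q(1+q))$. Thus $H_0'(\omega s)\le0$ when $\Lambda$ is replaced by $\log(1+\omega s)$, and the argument of Lemma 1 shows that $q_\nu=\omega s$. In this range, with $\beta=1/(1+(1+\nu_*)s)$,

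$$R=(1+s)\beta-1-\log\beta,\qquad\theta_*=1-\frac{s\beta}R .$$

The table evaluates these formulas at $s=10$. It is not a simulation. The first column is an agent's sample size as a fraction of what it would need alone. Every entry is attained with constant steps when $N\ge4$.

| $R_0/R$ | Exponent, fixed $\gamma$ | Exponent, best $\gamma$ |
|---|---|---|
| above 1 | 0 | 0 |
| tending to 1 from below | 0.621 | 0.621 |
| 0.934 | 0.815 | 0.646 |
| 0.860 | 0.884 | 0.674 |
| 0.804 | 0.918 | 0.695 |

At fixed $\gamma$, a local shortage of about seven percent thus raises the number of rounds from $p^{o(1)}$ to about $p^{0.81}$.

## V. Conclusion and Future Research

We have determined the exponent of the number of rounds that dual ascent needs for exact sparse regression on Gaussian data, both for a fixed ridge parameter and for the best one. The exponent counts the false features that must be priced. It jumps from zero as soon as the agents can no longer solve the problem separately. With enough agents it stays below one, so with constant steps the total number of transmitted nonzero regressor entries is still sublinear in $p$.

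Our lower bounds hold for every fixed $N$. The matching upper bounds require $N\ge1+\nu_*$ for fixed $\gamma$, and $N>R/R_1$ for tuned $\gamma$. For smaller networks, Proposition 4 gives the upper exponent $\min_{\nu\le N-1}\theta(\nu)$ whenever this is below one, and we do not know whether it is sharp. Bounded $k$, unequal signal magnitudes and correlated designs also remain open. The lower bounds do not cover dense initial multipliers, or methods that change the local objective between rounds, such as ADMM.
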